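\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\def\e{\varepsilon}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\HH{{\cal H}}
\def\K{{\cal K}}
\def\Ind{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Strong optimal controls and Brownian filtrations for non-degenerate
diffusions with random inputs:\\ the critical H\"older exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
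This paper studies when an optimal feedback, obtained in the weak formulation,
can be realized with a given Wiener process. The coefficients may depend on an
observable input that is independent of the noise and has unspecified dynamics.
We show that a uniformly elliptic It\^o equation in $\R^n$, with bounded
measurable drift and a bounded diffusion coefficient that is H\"older continuous
in space of order $\alpha>1/2$, has a strong solution after an adapted rotation
of the noise. Moreover, the solution and the input generate the same filtration
as the Wiener process and the input. For $n\ge2$, this fails at $\alpha=1/2$,
even for a time-homogeneous isotropic diffusion. Without the rotation, it fails
for every $\alpha<1$. As a consequence, control problems with a free choice of
the square root of the covariance have strong optimal controls from every
initial state, provided that the data are H\"older of order $\alpha>1/2$, the
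problem is uniformly convex in the control of the covariance, and either a
Cordes type smallness condition holds or the data are non-random and H\"older in
time. The exponent $1/2$ is again sharp.
\end{abstract}

\section*{Introduction}

This paper is concerned with the existence of optimal controls for It\^o
equations with a controlled diffusion coefficient. When the coefficients are
random, the value function is described by the stochastic
Hamilton--Jacobi--Bellman (HJB) equation of Peng (1992); see Qiu (2026) for
viscosity solutions, and Li, Tang and Ye (2026) for Schauder estimates with
uncontrolled diffusion. Dokuchaev (2019) considered coefficients depending on an
observable input $Z$ with unspecified dynamics, independent of the driving noise.
Under Cordes conditions, he derived an HJB equation on the state space $\R^n$
alone, together with an optimal feedback.

That feedback is optimal in the weak formulation: the state and the noise are
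constructed together, and the state need not be a function of the noise and the
input. It is a separate question whether the optimum is attained in the
\emph{strong} formulation, where a Wiener process $w$ is given and the control is
adapted to $(w,Z)$. Positive answers usually rely on convexity in the state, or
on enough smoothness to solve the closed loop equation pathwise; see Yong and
Zhou (1999) and Li and Yu (2025). Cardaliaguet and Souganidis (2022) treated
first order problems with common noise and quadratic Hamiltonians. In dimension
$n\ge2$, the general theorems on strong solutions require a full derivative of
the diffusion coefficient. They do not apply to the feedbacks produced by
H\"older continuous data.

If the cost and the constraints involve the diffusion coefficient only through
the covariance matrix, the controller may choose any square root of that matrix.
Equivalently, the controller may rotate the noise. This freedom is irrelevant in
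the weak formulation. We show that in the strong formulation it reduces the
required regularity from one derivative to half a derivative. For uniformly
elliptic equations in dimension $n\ge2$ with $C^\alpha$ diffusion coefficients,
the answer to the question ``is there always a strong solution?'' is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\alpha\le 1/2$ & $1/2<\alpha<1$ & Lipschitz\\ \hline
symmetric square root & no & no & yes (classical)\\
adapted choice of the square root & no & yes & yes (classical)
\end{tabular}
\end{center}
Thus the exponent of Yamada and Watanabe (1971), known for scalar equations, is
critical in every dimension once rotations are allowed. For $\alpha>1/2$, the
rotation can be chosen so that the noise is in turn recovered from the state and
the input. In particular, without input, the filtration of the diffusion is
Brownian. For $\alpha=1/2$, we exhibit a planar diffusion with generator
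$\frac12s(x)^2(\partial_1^2+\partial_2^2)$, with $s$ arbitrarily close to $1$,
whose filtration is not Brownian. To our knowledge, both statements are new. The
closest result in control that we know is due to Cox and Robinson (2023). They
found one explicit degenerate optimal diffusion that is not a strong solution but
has a Brownian filtration.

We apply these theorems to Dokuchaev's model in the whole space. Under the
conditions of Section \ref{SecSet}, a strong optimal control exists from every
initial state if $\alpha>1/2$. It may exist from no initial state if
$\alpha=1/2$.

Section \ref{SecSet} describes the control problem. Section \ref{SecB} collects
known results and discusses related work. The main results are stated in Section
\ref{SecM} and proved in Section \ref{SecP}. Section \ref{SecD} lists some open
questions.

\section{Stochastic control problem}\label{SecSet}

Fix $T>0$. Let $Z$ be a c\`adl\`ag process in $\R^d$ on $[0,T]$ with an
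arbitrary law. A function of $t$, of a path $z$, and possibly of other variables
is \emph{non-anticipating} if it is a Borel function of $t$, of
$z(\cdot\wedge t)$, and of those variables. All coefficients below are
non-anticipating, and we omit the argument $z=Z$. Filtrations are completed, and
$\F^X_t$ denotes the filtration generated by $X$.

We write $|\cdot|$ for the Euclidean norm of a vector or a matrix, and
$b:M=\tr(bM)$. The norm of the space $C^\gamma_b(\R^n)$ in the variable $x$ is
$\|\cdot\|_\gamma$; in particular, $\|\cdot\|_0$ is the supremum norm.

A \emph{basis} is a probability space with a filtration $\{\G_t\}$, carrying an
adapted copy of $Z$, such that $\G_t$ and $Z$ are conditionally independent
given $\F^Z_t$ for every $t$. Put $\bar\G_t=\G_t\vee\F^Z_T$. A \emph{Wiener
process on the basis} is a $\G_t$-adapted $\bar\G_t$-Wiener process. It is
$n$-dimensional unless stated otherwise. A \emph{rotation} is a progressively
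measurable process with values in the orthogonal group $O(n)$; reflections are
included. If $w$ is a Wiener process independent of $Z$, then $\F^{w,Z}_t$ defines
a basis.

Let $\Delta\subset\R^m$ be compact. We are given a drift $f(x,v,t)$, a symmetric
matrix $b(x,v,t)$, and a running cost $\varphi(x,v,t)$, all continuous in
$v\in\Delta$. Put $\beta=(2b)^{1/2}$. For $a\in\R^n$, consider the problem
\begin{align}
&dy=f(y,u,t)\,dt+\beta(y,u,t)R(t)\,dw,\qquad y(0)=a,\label{state}\\
&\text{Minimize}\quad F=\E\int_0^T\varphi(y(t),u(t),t)\,dt.\label{cost}
\end{align}

\subsubsection*{Admissible controls}

An \emph{admissible system} consists of a basis, a Wiener process $w$ on it, a
progressively measurable $\Delta$-valued process $u$, a rotation $R$, and a
continuous adapted process $y$ satisfying \eqref{state}. It is \emph{strong} if
$\G_t=\F^{w,Z}_t$. It is \emph{optimal} if it minimizes $F$ over all admissible
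systems. The matrices $\beta R$ are exactly the square matrices $\Sigma$ with
$\Sigma\Sigma^\top=2b$. If $f$ and $b$ are Lipschitz in $x$, then $y$ is
determined by $(u,R)$.

Let $\alpha\in(0,1)$ and $\nu,\kappa,K>0$. The following bounds are uniform in
$(v,t,z)$.

\begin{condition}\label{C1}
We have $2b\ge\nu^2I$ and $\|b\|_\alpha+\|f\|_\alpha+\|\varphi\|_\alpha\le K$.
\end{condition}

\begin{condition}\label{C2}
We have $\Delta=\Delta_1\times\Delta_2$ with $\Delta_1$ convex, and
\[
b=b(x,v_1,t),\quad f=f_1(x,v_1,t)+f_2(x,v_2,t),\quad
\varphi=\varphi_1(x,v_1,t)+\varphi_2(x,v_2,t).
\]
As functions of $v_1$, $b$ and $f_1$ are affine, and
$\varphi_1-\kappa|v_1|^2/2$ is convex and continuously differentiable. The
$v_1$-gradients of $b,f_1,\varphi_1$ have $\|\cdot\|_\alpha$-norms at most $K$.
\end{condition}

No convexity is required in $x$ or in $v_2$, so the control of the drift may be
of bang-bang type.

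\begin{condition}\label{C3}
At least one of the following holds.
\begin{enumerate}
\item[(a)] (Cordes type condition.) We have $b=\bar b(x,t)+\widehat b(x,v,t)$,
where $2\bar b\ge\nu^2I$, $\|\bar b\|_\alpha\le K$, and $|\widehat b|\le\e_0$.
Here $\e_0=\e_0(n,\alpha,\nu,K,T)>0$ is fixed in the proof of Proposition
\ref{PropV}. It does not depend on the dimension or the law of $Z$.
\item[(b)] The functions $b,f,\varphi$ are non-random and H\"older continuous in
$t$, uniformly in $(x,v)$.
\end{enumerate}
\end{condition}

The HJB equation, in the form of Dokuchaev (2019), is
\begin{equation}\label{HJB}
V(x,t)=\E\Big\{\int_t^TH\big(x,DV(x,s),D^2V(x,s),s\big)\,ds\,\Big|\,\F_t^Z\Big\},
\end{equation}
where
$H(x,p,M,t)=\min_{v\in\Delta}\,[\,b(x,v,t):M+f(x,v,t)\cdot p+\varphi(x,v,t)\,]$.

\section{Some background definitions and results}\label{SecB}

We use the following known facts.

\medskip\noindent
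\textbf{(B1)} (Stroock and Varadhan (1979), Theorem 7.2.1.) Suppose that the
drift and the covariance are non-random, bounded and Borel, and that the
covariance is uniformly positive definite and continuous in $x$ uniformly in $t$.
Then the martingale problem is well posed from every initial time and point.

\medskip\noindent
\textbf{(B2)} (Krylov (1980), Chapter 2.) Let $X$ be an It\^o process in $\R^n$
with coefficients bounded by $K$ and covariance at least $\nu^2I$. Then, for
Borel $g\ge0$,
\[
\E\int_0^Tg(X(t),t)\,dt\le N(n,\nu,K,T)\,\|g\|_{L_{n+1}(\R^n\times[0,T])}.
\]

\noindent
\textbf{(B3)} (Brandt (1969), Krylov and Priola (2010), Krylov (2007).) Let
$c(x,t)$ be a symmetric Borel matrix with $2c\ge\nu^2I$ and $\|c\|_\gamma\le K$,
where $\gamma\in(0,1)$. If $\sup_t\|G(t)\|_\gamma<\infty$, then the problem
$U_t+c:D^2U+G=0$, $U(T)=0$, has a unique solution bounded in $C_b^{2+\gamma}$,
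and
\begin{equation}\label{Sch}
\|U(t)\|_{2+\gamma}\le N\sup_{s\ge t}\|G(s)\|_\gamma,\qquad
\|U(t)\|_0\le\int_t^T\|G(s)\|_0\,ds.
\end{equation}
Further, if $U\in W^{1,2}_2(\R^n\times(0,T))$, $U(T)=0$, and
$\lambda\ge\lambda_0$, then
\begin{equation}\label{L2}
\|D^2U\|_{L_2}+\sqrt\lambda\,\|DU\|_{L_2}+\lambda\|U\|_{L_2}
\le N\|U_t+c:D^2U-\lambda U\|_{L_2}.
\end{equation}
The constants $N$ and $\lambda_0$ depend only on $n,\gamma,\nu,K,T$.

\medskip\noindent
\textbf{(B4)} (The Evans--Krylov theorem with H\"older coefficients; see Krylov
(1987), Safonov (1989) and, for the parabolic case, Wang (1992).) Under
Conditions \ref{C1} and \ref{C3}(b), the problem $V_t+H(x,DV,D^2V,t)=0$,
$V(T)=0$, has a classical solution with $\sup_t\|V(t)\|_{2+\delta}<\infty$ for
some $\delta\in(0,\alpha]$.

(Interior estimates suffice for this. Subtract from $V$ the solution of the heat
equation with source $\min_v\varphi$ and zero terminal value. The difference,
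extended by zero, solves a Bellman equation across $t=T$ if the coefficients are
frozen at time $T$.)

\medskip\noindent
\textbf{(B5)} (A consequence of Lusin's theorem.) Let
$(\xi_k,\eta_k)\to(\xi,\eta)$ in law in a Polish space, and let all $\xi_k$ have
the same law. Then $(\xi_k,\Phi(\xi_k),\eta_k)\to(\xi,\Phi(\xi),\eta)$ in law
for every Borel map $\Phi$ into a separable Banach space.

\subsubsection*{On strong solutions and Brownian filtrations: some historical remarks}

For $n=1$, pathwise uniqueness holds for driftless equations with $C^{1/2}$
coefficients (Yamada and Watanabe (1971)). Barlow (1982) showed that it can fail
below this exponent, even without degeneracy. For $n\ge2$, Watanabe and Yamada
(1971) gave degenerate examples of non-uniqueness with almost Lipschitz
coefficients. In the non-degenerate case, strong solutions are known for
Lipschitz diffusion coefficients and bounded measurable drifts (Veretennikov
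(1981)), and for diffusion coefficients with one Sobolev derivative (Champagnat
and Jabin (2018), Krylov (2021)).

A weak solution that is not strong may still generate the filtration of some
other Wiener process. Stroock and Yor (1980) asked whether the martingale
representation property guarantees this. Counterexamples were obtained by a path
dependent change of measure (Dubins \emph{et al} (1996)), by a path dependent
change of time (\'Emery and Schachermayer (1999)), and on a branching state space
(Tsirelson (1997)). \'Emery (2005) gave a coupling criterion for filtrations that
are Brownian after time zero. Cont and Lim (2024) studied rotations as causal
transports between laws of diffusions.

Our proofs borrow several ideas. The mirror coupling is due to Lindvall and
Rogers (1986); see Priola and Wang (2006) for non-Lipschitz coefficients.
Switching between mirror and parallel couplings near the diagonal appears in
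Eberle and Zimmer (2019). Proving an isomorphism by Baire's theorem on a space of
couplings goes back to Burton and Rothstein (1977). Lemma \ref{LemD} is a variant
of density results of \'Emery (2005) and of Beiglb\"ock and Lacker (2018). The
comparison of two highly correlated copies in Section \ref{SubNeg} is Tsirelson's
(1997) cosiness test. The separation of these copies resembles that in the rough
flows of Le Jan and Raimond (2002).

\section{The main results}\label{SecM}

We start with an equation in which the feedback has already been substituted:
\begin{equation}\label{SDE}
dy=\mu(y,t)\,dt+\sigma(y,t)R(t)\,dw,\qquad y(0)=a.
\end{equation}
A \emph{modulus} is a continuous non-decreasing function $\omega$ on
$[0,\infty)$ with $\omega(0)=0$.

\begin{theorem}\label{Th1}
Let $\mu$ and $\sigma=\sigma^\top$ be non-anticipating, with
\[
|\mu|\le K,\qquad|\sigma|\le K,\qquad\sigma\ge\nu I,\qquad
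|\sigma(x,t)-\sigma(x',t)|\le\omega(|x-x'|),
\]
where the modulus $\omega$ satisfies
\begin{equation}\label{mod}
\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty,\qquad
\liminf_{r\to0}\frac{\omega(r)}{\sqrt r}=0.
\end{equation}
Let $w$ be a Wiener process independent of $Z$. Then, for every $a\in\R^n$,
there exist a rotation $R$ and a solution $y$ of \eqref{SDE} on the basis
$\F^{w,Z}_t$ such that
\[
\F_t^{y,Z}=\F_t^{w,Z}\qquad\text{for all }t\in[0,T].
\]
\end{theorem}

By (B1), the law of $(Z,y)$ is unique. Hence the filtration of $(y,Z)$ for
\emph{any} weak solution is generated by $Z$ and an independent Wiener process.

For the converse, let $\alpha\in[1/2,1)$ and $\e\in(0,1/2]$, and put
\begin{equation}\label{Wei}
g(x)=c_0\sum_{i=1}^n\sum_{k=0}^\infty2^{-k\alpha}\cos(2^kx_i),\qquad
s(x)=\sqrt{1+\e g(x)},
\end{equation}
where $c_0$ is chosen so that $\sup|g|=1$. These functions belong to
$C_b^\alpha(\R^n)$.

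\begin{theorem}\label{Th2}
Let $n\ge2$ and $a\in\R^n$, and let $w$ be a Wiener process independent of $Z$.
\begin{enumerate}
\item[(i)] Let $\alpha=1/2$, and let $w$ have any finite dimension. There are no
$\F^{w,Z}_t$-progressive processes $y,\Sigma$ such that
\[
dy=\Sigma\,dw,\qquad\Sigma\Sigma^\top=s(y)^2I,\qquad y(0)=a.
\]
In particular, the diffusion with covariance $s^2I$ and zero drift does not
generate a Brownian filtration.
\item[(ii)] For every $\alpha\in[1/2,1)$, the equation $dy=s(y)\,dw$, $y(0)=a$,
has no $\F^{w,Z}_t$-adapted solution.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{Cor}
Let $n\ge2$, and let $\omega$ be a modulus with
$\int_0^1\omega(r)^2r^{-1}dr<\infty$. All uniformly elliptic diffusions with
bounded non-random coefficients and with $\sigma$ of modulus $\omega$ generate
Brownian filtrations if and only if $\liminf_{r\to0}\omega(r)/\sqrt r=0$.
\end{corollary}

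Sufficiency is Theorem \ref{Th1}. If the lower limit is positive, then
$\omega(r)\ge c\min(\sqrt r,1)$. So the function $s$ with $\alpha=1/2$ and small
$\e$ has modulus $\omega$, and Theorem \ref{Th2}(i) applies.

\begin{theorem}\label{Th3}
\begin{enumerate}
\item[(i)] Let Conditions \ref{C1}--\ref{C3} hold with $\alpha>1/2$. There is a
non-anticipating feedback $\widehat u(x,t)$ with the following property. For
every $a\in\R^n$ and every Wiener process $w$ independent of $Z$, problem
\eqref{state}--\eqref{cost} has a strong optimal system in which
$u(t)=\widehat u(y(t),t)$ and $\F_t^{y,Z}=\F_t^{w,Z}$.
\item[(ii)] Let $n\ge2$, and consider the problem with
\[
\Delta=[-\e,\e],\qquad f=0,\qquad b=\tfrac12(1+v)I,\qquad
\varphi=(v-\e g(x))^2,
\]
which satisfies Conditions \ref{C1}--\ref{C3}. If $\alpha=1/2$, it has no strong
optimal system, whatever the initial state. If $1/2<\alpha<1$, it has no strong
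optimal system with $R\equiv I$, whatever the initial state.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
For small $\e$, the problem in (ii) satisfies the Cordes conditions of Dokuchaev
(2019). Its value function is zero, its optimal feedback $\e g$ is continuous,
and its closed loop equation is unique in law. So none of these properties
implies that the optimum is attained in the strong formulation.
\end{remark}

\section{Proofs}\label{SecP}

\subsection{Proof of Theorem \ref{Th1}: a strong solution}

Let $\mu_k,\sigma_k$ be the convolutions of $\mu,\sigma$ in $x$ with a standard
mollifier supported in $\{|x|\le1/k\}$. Put $\mu_\infty=\mu$ and
$\sigma_\infty=\sigma$. These functions satisfy the assumptions of the theorem,
and $|\sigma_k-\sigma|\le\omega(1/k)$. For finite $k$, they are Lipschitz in $x$,
uniformly in $(t,z)$.

Given a basis with a Wiener process $w$, we call a continuous adapted process $y$
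a \emph{$k$-solution} if, for some rotation $R$,
\[
dy=\mu_k(y,t)\,dt+\sigma_k(y,t)R\,dw,\qquad y(0)=a.
\]
We use the metric of convergence in probability,
\[
\dist(y,y')=\inf\Big\{\e>0:\ \P\big(\sup_t|y(t)-y'(t)|>\e\big)\le\e\Big\}.
\]

Since $Z$ is $\bar\G_0$-measurable, every $k$-solution $X$ satisfies the
inequality in (B2) conditionally on $Z$. It also satisfies
$\E\sup_t|X(t)|^2\le N_1$, with $N_1$ independent of $k$. Let $\cal X$ be the
class of continuous processes, on any basis, with these two bounds. It is closed
under convergence in $\dist$, because it is enough to check the first bound for
continuous $g$ with compact support. Put
\[
\theta_k=\sup_{X\in\cal X}\E\int_0^T|\mu_k-\mu|(X(t),t)\,dt.
\]
For every $L>0$,
\[
\theta_k\le N\,\E\|\mu_k-\mu\|_{L_{n+1}(\{|x|\le L\}\times[0,T])}+2KTN_1L^{-2}.
\]
By dominated convergence, $\theta_k\to0$ as $k\to\infty$.

The next lemma is the main estimate. It uses no additional randomness, and its
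accuracy does not deteriorate as $k\to\infty$.

\begin{lemma}\label{LemC}
For every $\e>0$, there is $k_\e$ with the following property. Let
$k_\e\le j\le\infty$ and $k_\e\le k<\infty$. For every $j$-solution $y$, there is
a $k$-solution $y'$, on the same basis and with the same $w$, such that
$\dist(y,y')\le\e$.
\end{lemma}

\emph{Proof.} Fix $\rho\in(0,\e]$ with $3\omega(\rho)\le\nu$. Let $0<r<\rho/2$
and $j,k\ge1/r$. Let $R$ be the rotation of $y$, and put $B=\int R\,dw$. We
define $y'$ by
\[
dy'=\mu_k(y',t)\,dt+\sigma_k(y',t)S\,dB,\qquad y'(0)=a.
\]
The rotation $S$ depends on $h=y'-y$ and alternates between two phases, starting
with the first.
\begin{itemize}
\item In a \emph{parallel phase}, $S=I$. The phase ends when $|h|=2r$.
\item In a \emph{mirror phase}, $S=I-2\eta\eta^\top$, where
$\eta=\sigma_j(y,t)^{-1}h/|\sigma_j(y,t)^{-1}h|$. The phase ends when $|h|=r$.
\end{itemize}
In each phase, the coefficients are adapted and Lipschitz in $y'$ on the relevant
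region, so the equation is solvable on the given basis. An It\^o process with
bounded coefficients cannot cross $[r,2r]$ in norm infinitely often in finite
time. Hence $y'$ is defined on $[0,T]$, and it is a $k$-solution with rotation
$SR$.

Put $J=\sigma_k(y',t)-\sigma_j(y,t)$ and $\ell=|h|$. Then
$|J|\le3\omega(\ell\vee r)$.

\emph{Mirror phases.} Let $e=h/\ell$. We have $\sigma_j(y,t)\eta=\lambda e$ with
$\lambda\ge\nu$. So the diffusion coefficient of $h$ with respect to $B$ is
$\Gamma=JS-2\lambda e\eta^\top$. For $r\le\ell\le\rho$, this gives
\[
|\Gamma^\top e|\ge2\nu-|J|\ge\nu,\qquad
|(I-ee^\top)\Gamma|\le|J|\le3\omega(\ell).
\]
By the first condition in \eqref{mod}, the formulas
\[
\psi(0)=0,\qquad
\psi'(\ell)=\exp\Big(-\frac1{\nu^2}\int_0^\ell
\Big[\frac{9\omega(q)^2}{q}+4K\Big]dq\Big)
\]
define an increasing concave function with $\psi(\ell)\le\ell$. It does not
depend on $r,j,k$. While $r\le\ell\le\rho$, the drift of $\psi(|h|)$ is at most
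\[
\frac{\psi''(\ell)}2|\Gamma^\top e|^2
+\psi'(\ell)\Big(\frac{|(I-ee^\top)\Gamma|^2}{2\ell}+2K\Big)
\le\frac{\nu^2}2\psi''(\ell)
+\psi'(\ell)\Big(\frac{9\omega(\ell)^2}{2\ell}+2K\Big)=0.
\]
Therefore, conditionally on the past at its start, a mirror phase reaches
$|h|=\rho$ with probability at most $2r/\psi(\rho)$. If $\cal N$ is the number of
mirror phases that start in $[0,T]$, then
\begin{equation}\label{exit}
\P\big(\sup_t|h(t)|\ge\rho\big)\le\frac{2r}{\psi(\rho)}\,\E{\cal N}.
\end{equation}

\emph{Parallel phases.} Each completed parallel phase increases $|h|^2$ by at
least $3r^2$. An unfinished one decreases it by at most $r^2$. During these
phases, the drift of $|h|^2$ is at most
$9\omega(2r)^2+4r|\mu_k(y',t)-\mu_j(y,t)|$. Summing over the parallel phases and
taking expectations, we obtain
\[
3r^2\,\E{\cal N}\le r^2+9T\omega(2r)^2+4r\Theta,\qquad
\Theta=\E\int_0^T|\mu_k(y',t)-\mu_j(y,t)|\,\Ind_{\{|h|\le2r\}}\,dt.
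\]
Let $L_i$ be the Lipschitz constant of $\mu_i$. Comparing both drifts with
$\mu_i$ gives $\Theta\le\theta_j+\theta_k+2\theta_i+2TL_ir$. By \eqref{exit},
\[
\P\big(\sup_t|h(t)|\ge\rho\big)\le\frac{C(T)}{\psi(\rho)}
\Big(\frac{\omega(2r)^2}{r}+(1+L_i)r+\theta_i+\theta_j+\theta_k\Big).
\]
First choose $i$ large. Then choose $r$ small, using the second condition in
\eqref{mod}. Finally, choose $k_\e\ge1/r$ large. The right side is then at most
$\e$. $\Box$

\begin{lemma}\label{LemL}
Let $k_\e\le k<\infty$. For every $k$-solution $y^0$, there is an
$\infty$-solution $y$, on the same basis and with the same $w$, such that
$\dist(y^0,y)\le2\e$.
\end{lemma}

\emph{Proof.} Choose integers $k=k(0)<k(1)<\dots$ with $k(i)\ge k_{\e2^{-i}}$.
Lemma \ref{LemC} gives successive $k(i)$-solutions $y^i$, with rotations $R^i$,
such that $\dist(y^i,y^{i+1})\le\e2^{-i}$. They converge to an adapted process
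$y\in\cal X$ with $\dist(y^0,y)\le2\e$.

For every finite $l$, the continuity of $\mu_l$ in $x$ gives
\[
\limsup_{i\to\infty}\E\int_0^T|\mu_{k(i)}(y^i,t)-\mu(y,t)|\,dt\le2\theta_l.
\]
So the drift parts converge. Hence the martingale parts converge in probability,
and also in $L_2$, since they are bounded in $L_4$. By the It\^o isometry,
$\sigma_{k(i)}(y^i,t)R^i$ converges in $L_2([0,T]\times\Omega)$. We also have
$\sigma_{k(i)}(y^i,t)\to\sigma(y,t)$ in measure, with bounded inverses. Thus $R^i$
converges in $L_2$ to a rotation $R$, and $(y,R)$ satisfies \eqref{SDE}. $\Box$

\medskip
On the basis $\F^{w,Z}_t$, a $k$-solution with $R=I$ exists for every finite $k$.
So Lemma \ref{LemL} gives a solution of \eqref{SDE} adapted to $(w,Z)$.

\subsection{Proof of Theorem \ref{Th1}: equality of the filtrations}

We say that a continuous adapted process $X$ on a basis is \emph{immersed} if
\begin{equation}\label{imm}
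\E\{\xi(Z,X)\,|\,\G_t\}=\E\{\xi(Z,X)\,|\,\F^{X,Z}_t\}
\end{equation}
for all $t$ and all bounded Borel $\xi$.

Every $\infty$-solution $y$ is immersed. Indeed, conditionally on $\bar\G_t$, it
solves a martingale problem after time $t$, and this problem is well posed by
(B1). So $\E\{\xi(Z,y)|\bar\G_t\}$ is a function of $Z$ and $y(\cdot\wedge t)$.
Since the conditional laws of $Z$ given $\G_t$ and given $\F^Z_t$ coincide,
\eqref{imm} follows. For the same reason, every Wiener process on a basis is
immersed.

\begin{lemma}\label{LemD}
Let $X$ be immersed, and put $\HH_t=\F_t^{X,Z}$. Let $W$ be an $\HH_t$-adapted
Wiener process on the basis, and let $R$ be a rotation. Then there are
$\HH_t$-adapted rotations $R^l$ such that
\[
\Big(Z,X,\int R^l\,dW\Big)\to\Big(Z,X,\int R\,dW\Big)\quad\text{in law as }
l\to\infty.
\]
\end{lemma}

\emph{Proof.} Approximate $R$ in $L_2$ by adapted step processes, and replace
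their values by nearest orthogonal matrices. We may therefore assume that $R=I$
on $[0,t_1]$ with $t_1>0$, and that $R=R_i$ on $(t_i,t_{i+1}]$, where $R_i$ is
$\G_{t_i}$-measurable.

By \eqref{imm}, the conditional law of $R_i$ given $\HH_T,R_1,\dots,R_{i-1}$
depends only on $\HH_{t_i},R_1,\dots,R_{i-1}$. Sample these conditional laws
successively. Without changing the joint law with $(Z,X)$, we may then assume
that $R_i=\Gamma_i(U)$. Here $U$ is uniform on $[0,1]$ and independent of
$\HH_T$, and $\Gamma_i$ is $\HH_{t_i}\otimes{\cal B}([0,1])$-measurable. After a
further approximation in probability, all $\Gamma_i(\cdot)$ are constant on the
intervals of one finite non-random partition of $[0,1]$.

Let $U_l$ be the fractional part of $lW_1(t_1)$. It is $\HH_{t_1}$-measurable.
Since $W_1(t_1)$ has a density, the Riemann--Lebesgue lemma gives
\[
\E\,\xi\,\Ind_{\{U_l\in A\}}\to|A|\,\E\xi
\]
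for every bounded random variable $\xi$ and every interval $A\subset[0,1]$. So
the step processes with values $\Gamma_i(U_l)$ have the required property. $\Box$

\medskip
Let $\cal L$ be the set of laws of $(Z,y,w)$, where $y$ is an $\infty$-solution
on some basis with Wiener process $w$. It is non-empty. Its weak closure $\K$ is
complete in the Prokhorov metric. All $Q\in\K$ have the same $(Z,w)$-marginal
and, by (B1), the same $(Z,y)$-marginal. Define
\begin{align*}
\K_1&=\{Q\in\K:\ y\text{ is $Q$-a.s.\ a Borel function of }(Z,w)\},\\
\K_2&=\{Q\in\K:\ w\text{ is $Q$-a.s.\ a Borel function of }(Z,y)\}.
\end{align*}
With $\Phi$ running over continuous maps between the path spaces, we have
\[
\K_1=\bigcap_{l\ge1}\bigcup_\Phi
\Big\{Q\in\K:\ \E_Q\big[1\wedge\sup_t|y(t)-\Phi(Z,w)(t)|\big]<1/l\Big\}.
\]
So $\K_1$ is a $G_\delta$ set, and the same holds for $\K_2$.

\emph{The set $\K_2$ is dense.} Let $y$ be an $\infty$-solution with rotation
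$R$. The Wiener process
\begin{equation}\label{B}
B=\int\sigma(y,t)^{-1}\big(dy-\mu(y,t)\,dt\big)
\end{equation}
is $\F^{y,Z}_t$-adapted, and $w=\int R^\top dB$. Apply Lemma \ref{LemD} with
$X=y$, $W=B$, and the rotation $R^\top$. It gives $\F^{y,Z}_t$-adapted Wiener
processes $w^l=\int R^ldB$ such that $(Z,y,w^l)\to(Z,y,w)$ in law. Since
$dB=(R^l)^\top dw^l$, these laws belong to ${\cal L}\cap\K_2$.

\emph{The set $\K_1$ is dense.} Let $y$ be an $\infty$-solution, let $\e>0$, and
put $k=k_\e$. Lemma \ref{LemC} gives a $k$-solution $y'$, with rotation $R'$,
such that $\dist(y,y')\le\e$. The coefficients $\mu_k,\sigma_k$ are Lipschitz, so
$y'=\Phi_k(Z,\int R'dw)$, where $\Phi_k$ is the Borel solution map. Apply Lemma
\ref{LemD} with $X=W=w$ and the rotation $R'$. The processes
$y^l=\Phi_k(Z,\int R^ldw)$ are $k$-solutions on the basis $\F_t^{w,Z}$. By (B5),
$(Z,y^l,w)\to(Z,y',w)$ in law. Now apply Lemma \ref{LemL} to $y^l$ on the basis
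$\F_t^{w,Z}$. For large $l$, this gives an element of ${\cal L}\cap\K_1$ within
distance $4\e$ of the law of $(Z,y,w)$.

By Baire's theorem, there is $Q\in\K_1\cap\K_2$. We claim that under $Q$, both
$y$ and $w$ satisfy \eqref{imm} with $\G_t=\F_t^{y,w,Z}$. For $y$, this means
that
\[
\E_Q\big[\big(\xi-\E_Q\{\xi|\F_t^{y,Z}\}\big)\,\zeta\,\chi\big]=0,
\]
where $\xi$ is a bounded Borel function of $(Z,y)$, $\zeta$ is a bounded Borel
function of $(Z,y)$ stopped at $t$, and $\chi$ is a bounded continuous function of
$w$ stopped at $t$. This identity holds on $\cal L$. It extends to $\K$ by (B5),
because the $(Z,y)$-marginal is fixed. The argument for $w$ is symmetric.

Under $Q$, every bounded function of $w(\cdot\wedge t)$ is of the form
$\xi(Z,y)$. By \eqref{imm}, it is $\F^{y,Z}_t$-measurable. Exchanging $y$ and
$w$, we obtain $\F_t^{y,Z}=\F_t^{w,Z}$.

Finally, the process \eqref{B} is a Wiener process for the filtration
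$\F^y_t\vee\F^Z_T$, since this property depends only on the law of $(Z,y)$. That
filtration equals $\F^w_t\vee\F^Z_T$. By the martingale representation theorem,
$B=\int R\,dw$ with $RR^\top=I$. Since $R\,dt=d\langle B,w\rangle$, the process
$R$ has an $\F_t^{w,Z}$-progressive version. Both $y$ and $R$ are functions of
$(Z,w)$, so they can be transferred to the given probability space. This proves
Theorem \ref{Th1}. $\Box$

\subsection{Proof of Theorem \ref{Th2}}\label{SubNeg}

In this subsection, the positive constants $c,C,L$ depend only on
$n,\alpha,\e,T$.

\begin{lemma}\label{LemW}
For all $x_0\in\R^n$ and $0<|h|\le1$, there is $x$ such that $|x-x_0|\le L|h|$
and $|g(x+h)-g(x)|\ge c|h|^\alpha$.
\end{lemma}

\emph{Proof.} Choose $j$ with $|h_j|\ge|h|/\sqrt n$, and $k\ge0$ with
$1/2<2^k|h_j|\le1$. Let $e_j$ be the $j$th coordinate vector, and put
\[
G(q)=g(x_0+2^{-k}qe_j+h)-g(x_0+2^{-k}qe_j),\qquad q\in\R.
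\]
This is a trigonometric series with frequencies $0$ and $\pm2^{l-k}$, $l\ge0$.
Fix a Schwartz function $\chi$ such that $\xi\mapsto\int\chi(q)e^{i\xi q}dq$ is
supported in $(1/2,2)$ and equals $1$ at $\xi=1$. Then
\[
\Big|\int\chi(q)G(q)\,dq\Big|=c_02^{-k\alpha}|\sin(2^{k-1}h_j)|\ge c|h|^\alpha.
\]
Since $|G|\le C|h|^\alpha$, the region $|q|>L/2$ contributes at most
$c|h|^\alpha/2$ if $L$ is large. So $|G(q)|\ge c'|h|^\alpha$ for some
$|q|\le L/2$. It remains to note that $2^{-k}\le2|h|$. $\Box$

\begin{lemma}\label{LemR}
Let $y,y'$ be continuous square integrable martingales in one filtration, with
$y(0)=y'(0)$ and $d\langle y\rangle=s(y)^2I\,dt$. Put $h=y'-y$ and
\[
\Lambda(t)=\tr\langle h\rangle(t)
+\int_0^t\frac{(s(y')-s(y))^2}{|h|^{2\alpha}}\,\Ind_{\{h\ne0\}}\,dq.
\]
Then $\E\int_0^{T/2}\Ind_{\{h(t)\ne0\}}\,dt\le C\,\E\Lambda(T)$.
\end{lemma}

\emph{Proof.} Put $r_0=\min(1,\sqrt{T/2})$. Let $\tau$ be a stopping time, and
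let $r=|h(\tau)|$. We write $\P_\tau,\E_\tau$ for conditioning on the past at
$\tau$. We first show that
\begin{equation}\label{win}
\E_\tau[\Lambda(\tau+r^2)-\Lambda(\tau)]\ge cr^2\qquad
\text{on }\{\tau\le T/2,\ 0<r\le r_0\}.
\end{equation}

Choose $x$ measurably by Lemma \ref{LemW}, with $x_0=y(\tau)$ and $h=h(\tau)$.
Since $g\in C^\alpha_b$, there is a constant $\delta\in(0,1/2)$ such that the
integrand in $\Lambda$ is at least $c$ whenever
\[
|y(t)-x|\le\delta r\quad\text{and}\quad|h(t)-h(\tau)|\le\delta r.
\]
By a change of time, $y(\tau+t)-y(\tau)=W(\int_\tau^{\tau+t}s(y)^2dq)$, where $W$
is a Wiener process independent of the past at $\tau$. By scaling, $W$ stays
within $\delta r$ of $x-y(\tau)$ throughout $[r^2/4,3r^2/2]$ with conditional
probability at least some constant $p>0$. Since $1/2\le s^2\le3/2$, on this event
$|y(t)-x|\le\delta r$ for all $t\in[\tau+r^2/2,\tau+r^2]$.

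Let $A$ be the event that $|h(t)-h(\tau)|>\delta r$ for some
$t\in[\tau,\tau+r^2]$. If $\P_\tau(A)\le p/2$, the integral term contributes at
least $cpr^2/4$ to the left side of \eqref{win}. If $\P_\tau(A)>p/2$, Doob's
inequality shows that the bracket term contributes at least $p\delta^2r^2/2$.
This proves \eqref{win}.

Now fix $r_1\in(0,r_0)$. Let $\tau_1$ be the first time when
$r_1\le|h|\le r_0$. Let $\tau_{i+1}$ be the first such time not earlier than
$\tau_i+|h(\tau_i)|^2$. The intervals $[\tau_i,\tau_i+|h(\tau_i)|^2)$ with
$\tau_i\le T/2$ are disjoint and lie in $[0,T]$. They cover the set
$\{t\le T/2:\ r_1\le|h(t)|\le r_0\}$. Summing \eqref{win} over $i$ and letting
$r_1\to0$, we obtain
\[
\E\int_0^{T/2}\Ind_{\{0<|h|\le r_0\}}\,dt\le C\,\E\Lambda(T).
\]
In addition, $\P(|h(t)|>r_0)\le r_0^{-2}\E|h(t)|^2\le r_0^{-2}\E\Lambda(T)$.
$\Box$

\medskip
We now prove both parts of the theorem. Suppose that $(y,\Sigma)$ exists, where
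$\Sigma=s(y)I$ in case (ii). Let $\widetilde w$ be a copy of $w$ independent of
$(w,Z)$. For $\rho\in(0,1)$, put $w'=\rho w+\sqrt{1-\rho^2}\,\widetilde w$. Let
$(y',\Sigma')$ be the same functional of $(w',Z)$ as $(y,\Sigma)$ is of $(w,Z)$.
Then $y$ and $y'$ are martingales for the filtration generated by
$(w,\widetilde w)$ and the whole path $Z$. Put $h=y'-y$. By (B5) and boundedness
in $L_4$,
\begin{equation}\label{small}
\E\tr\langle h\rangle(T)=\E|h(T)|^2\to0\qquad\text{as }\rho\to1.
\end{equation}

Write $s=s(y)$ and $s'=s(y')$. We have $d\langle h\rangle=A\,dt$, where
\[
A=(s^2+s'^2)I-\rho\big(\Sigma\Sigma'^\top+\Sigma'\Sigma^\top\big)
\ge\big[(s-s')^2+2(1-\rho)ss'\big]I.
\]
In particular, $A\ge(1-\rho)I$. By the occupation times formula, $h(t)\ne0$ for
almost all $t$. Lemma \ref{LemR} therefore gives
\begin{equation}\label{big}
T/2\le C\,\E\Lambda(T),
\end{equation}
with $C$ independent of $\rho$.

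For $\delta>0$, put $\phi(x)=(\delta+|x|^2)^{1-\alpha}$. A direct calculation
gives
\[
\tr D^2\phi(x)\ge2(1-\alpha)(n-2\alpha)(\delta+|x|^2)^{-\alpha},
\]
and the constant is positive because $n\ge2$. In case (i), $\phi$ is convex. In
case (ii), $A$ is a multiple of $I$. So in both cases
$A:D^2\phi\ge(s-s')^2\tr D^2\phi$. Apply It\^o's formula to $\phi(h)$ and let
$\delta\to0$. This gives
\[
\E\int_0^T\frac{(s-s')^2}{|h|^{2\alpha}}\,\Ind_{\{h\neq0\}}\,dt
\le C\,\E|h(T)|^{2-2\alpha}.
\]
By \eqref{small}, $\E\Lambda(T)\to0$ as $\rho\to1$. This contradicts
\eqref{big}.

The last assertion in (i) follows from the martingale representation theorem.
$\Box$

\subsection{Proof of Theorem \ref{Th3}}

By Condition \ref{C2}, the minimization in $H$ splits into separate problems for
$v_1$ and $v_2$. Fix a non-anticipating Borel minimizer
$v^*=(v_1^*,v_2^*)(x,p,M,t)$.

If $v$ and $v'$ minimize differentiable $\kappa$-strongly convex functions $P$
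and $P'$ on $\Delta_1$, the first order conditions give
$\kappa|v-v'|\le|\nabla P(v')-\nabla P'(v')|$. Hence, for $p,p',M,M'$ in bounded
sets,
\begin{equation}\label{sel}
|v_1^*(x,p,M,t)-v_1^*(x',p',M',t)|\le C\big(|x-x'|^\alpha+|p-p'|+|M-M'|\big).
\end{equation}
In particular, $H$ is differentiable in $M$, and $H_M=b(x,v_1^*,t)$.

Fix a non-anticipating kernel giving the conditional law of $Z$ given $\F^Z_t$.
We write $\E_t$ for integration against it. This operation commutes with
derivatives in $x$ and preserves uniform H\"older bounds.

\begin{proposition}\label{PropV}
Let Conditions \ref{C1}--\ref{C3} hold with $\alpha>1/2$. Then \eqref{HJB} has a
non-anticipating solution with $\sup_{t,z}\|V(t)\|_{2+\gamma}<\infty$ for some
$\gamma\in(1/2,\alpha]$.
\end{proposition}

\emph{Proof. Case (a).} For a non-anticipating $G$ bounded in $C^\alpha_b$, use
(B3) to solve
\[
\bar V_t+\bar b:D^2\bar V+G=0,\qquad\bar V(T)=0,
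\]
for each path $z$. Put $V(t)=\E_t\bar V(t)$ and
\[
{\cal T}G=\min_{v\in\Delta}\,[\,\widehat b:D^2V+f\cdot DV+\varphi\,].
\]
We look for a fixed point of $\cal T$.

Let $[G]_\lambda=\sup_{t,z}e^{-\lambda(T-t)}\|G(t)\|_\alpha$. By interpolation,
for every $\delta>0$,
\[
\|{\cal T}G\|_\alpha\le\e_0\|V\|_{2+\alpha}+C(1+\|V\|_2)
\le(\e_0+\delta)\|V\|_{2+\alpha}+C_\delta\|V\|_0+C.
\]
By \eqref{Sch}, it follows that
\begin{equation}\label{T1}
[{\cal T}G]_\lambda\le\big(N\e_0+N\delta+C_\delta/\lambda\big)[G]_\lambda+C.
\end{equation}
Next, let $\zeta=e^{-\lambda(T-t)}(1+|x|^2)^{-n/2}$ and
$\|G\|_*^2=\E\|\zeta G\|_{L_2}^2$. Given $G$ and $G'$, apply \eqref{L2} to
$\zeta(\bar V-\bar V')$. Since $|D\zeta|+|D^2\zeta|\le C\zeta$, the terms with
derivatives of $\zeta$ in $x$ are absorbed for large $\lambda$. Jensen's
inequality for $\E_t$ then gives
\begin{equation}\label{T2}
\|{\cal T}G-{\cal T}G'\|_*\le2N\big(\e_0+K/\sqrt\lambda\big)\|G-G'\|_*.
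\end{equation}
Take $\e_0=\delta=1/(8N)$. Then take $\lambda$ so large that the factors in
\eqref{T1} and \eqref{T2} are at most $1/2$.

The iterates ${\cal T}^k0$ are bounded in $C^\alpha_b$ and converge geometrically
in $\|\cdot\|_*$. So, for almost all $(t,z)$, they converge locally uniformly in
$x$. Let $G$ be the limit, and put $G=0$ where there is no convergence. Then $G$
is non-anticipating and bounded in $C_b^\alpha$. By \eqref{T2}, $G={\cal T}G$ for
almost all $(t,z)$. For the corresponding $V$, the tower property gives
\[
V(t)=\E_t\int_t^T(\bar b:D^2\bar V+G)\,ds
=\E_t\int_t^T(\bar b:D^2V+{\cal T}G)\,ds.
\]
This is \eqref{HJB}, and we may take $\gamma=\alpha$.

\emph{Case (b).} Let $V$ and $\delta$ be given by (B4). For $|h|\le1$, the
function $U(x,t)=V(x+h,t)-V(x,t)$ satisfies $U_t+c:D^2U+G=0$ and $U(T)=0$. Here,
omitting $t$,
\begin{align*}
c(x)&=\int_0^1H_M\big(x,DV(x),D^2V(x)+qD^2U(x)\big)\,dq,\\
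G(x)&=H\big(x+h,DV(x+h),D^2V(x+h)\big)-H\big(x,DV(x),D^2V(x+h)\big).
\end{align*}
We have $2c\ge\nu^2I$, and $\|c\|_\delta\le C$ by \eqref{sel}. We also have
$\|G\|_\delta\le C$ and $\|G\|_0\le C|h|^\alpha$. Hence
$\|G\|_{\theta\delta}\le C|h|^{(1-\theta)\alpha}$ for $\theta\in(0,1)$. By
\eqref{Sch}, $\|D^2U\|_0\le C_\theta|h|^{(1-\theta)\alpha}$. It remains to choose
$\theta$ with $\gamma=(1-\theta)\alpha>1/2$. $\Box$

\medskip
Write $H[V](x,t)=H(x,DV,D^2V,t)$ and $A^vV=b(x,v,t):D^2V+f(x,v,t)\cdot DV$.

\begin{proposition}\label{PropVer}
For $V$ as in Proposition \ref{PropV} and every admissible system,
\[
F=\E V(a,0)+\E\int_0^T\Big[A^{u(t)}V(y(t),t)+\varphi(y(t),u(t),t)
-H[V](y(t),t)\Big]dt.
\]
\end{proposition}

\emph{Proof.} Let $V_k$ and $H_k$ be mollifications of $V$ and $H[V]$ in $x$. Put
$W_k(x,t)=\int_t^TH_k(x,s)\,ds$. This function is $\bar\G_0$-measurable,
Lipschitz in $t$, and smooth in $x$ with bounded derivatives. By \eqref{HJB},
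$\E_tW_k(t)=V_k(t)$. It\^o's formula in the filtration $\bar\G_t$ gives
\[
0=\E W_k(a,0)+\E\int_0^T\big[A^{u(t)}W_k-H_k\big](y(t),t)\,dt.
\]
The variables $y(t)$, $u(t)$ and the coefficients at time $t$ are
$\G_t$-measurable. The conditional laws of $Z$ given $\G_t$ and given $\F_t^Z$
coincide. So $W_k$ can be replaced by $V_k$ in this identity. Let $k\to\infty$
and add $F$ to both sides. $\Box$

\medskip
\emph{Proof of Theorem \ref{Th3}(i).} Put
\begin{gather*}
\widehat u(x,t)=v^*\big(x,DV(x,t),D^2V(x,t),t\big),\\
\mu(x,t)=f(x,\widehat u(x,t),t),\qquad\sigma(x,t)=\beta(x,\widehat u(x,t),t).
\end{gather*}
The drift $\mu$ is bounded and non-anticipating. The matrix square root is
Lipschitz on $\{M\ge\nu^2I\}$. So \eqref{sel} and Proposition \ref{PropV} show
that $\sigma$ has the modulus $Cr^\gamma$ with $\gamma>1/2$. This modulus
satisfies \eqref{mod}.

Theorem \ref{Th1} now gives a strong admissible system with
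$u(t)=\widehat u(y(t),t)$ and $\F^{y,Z}_t=\F^{w,Z}_t$. The integrand in
Proposition \ref{PropVer} vanishes for this system, and it is non-negative for
every admissible system. So this system is optimal.

\medskip
\emph{Proof of Theorem \ref{Th3}(ii).} Let $g_k$ be mollifications of $g$. The
Lipschitz feedbacks $\e g_k$ give strong systems with $R=I$ whose costs tend to
zero. So the optimal cost is zero, and an optimal system has $u(t)=\e g(y(t))$
almost everywhere. Then $dy=s(y)R\,dw$, and both assertions follow from Theorem
\ref{Th2}. $\Box$

\section{Discussion and further research}\label{SecD}

The quantity $\omega(r)^2/r$ appears in both directions of the proof. In Lemma
\ref{LemC}, two copies at distance $r$ attempt to separate about
$\omega(r)^2/r^2$ times, and the mirror coupling defeats all but a fraction of
order $r$ of these attempts. In Theorem \ref{Th2}(i), the same quantity is the
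outward drift of $|h|$ created by the noise orthogonal to $h$. No rotation removes
this noise. It is absent when $n=1$, which explains why the endpoint $\alpha=1/2$
is admissible in the scalar theorem of Yamada and Watanabe and not in higher
dimensions.

Condition \ref{C3} is used only in Proposition \ref{PropV}. Hence Theorem
\ref{Th3}(i) holds under Conditions \ref{C1} and \ref{C2}, with $\alpha>1/2$,
whenever \eqref{HJB} has a non-anticipating solution bounded in
$C_b^{2+\gamma}$ for some $\gamma>1/2$. We do not know whether strong optimal
controls exist from every initial state when the input is arbitrary and the
controlled part of the covariance is large.

Several other cases are not covered. These include bounded domains, degenerate
covariances, and bang-bang control of the covariance. We also do not know whether
the integral condition can be removed from Corollary \ref{Cor}. Finally, our
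rotation depends on the past of the state and the input. It would be of interest
to decide whether, without input, it can be chosen as a function of $(y(t),t)$.

\end{document}
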